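# Minimax detection of Markov switching in bounded nonparametric autoregressions: two regimes are easier than three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of testing a first-order nonlinear autoregression in $\mathbb R^d$ against an autoregression that switches between $m$ regression functions according to a hidden Markov chain. The regression functions are unknown, bounded and $\beta$-Hölder with $\beta\ge d$. The innovation density is unknown, smooth and sub-Gaussian. The entries and the determinant of the transition matrix are bounded away from zero. We prove that the minimax separation rate in $L^2$ is exactly $n^{-\beta/(4\beta+d_m)}$, where $d_m=d$ for every $m\ge3$, while $d_2=d(d+2)/(2d+2)$. For a scalar series the rates are $n^{-\beta/(4\beta+1)}$ and $n^{-4\beta/(16\beta+3)}$. The difference arises because two continuous curves cannot exchange places without meeting, whereas three curves can do so and keep a constant variance. The optimal test combines a heteroscedasticity statistic at a fine resolution with a spectral statistic of serial dependence, which for two regimes is computed at a coarser resolution.

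## 1. Introduction

Since the work of Hamilton [13], autoregressions with Markov regime have been a standard description of series whose dynamics change from time to time. A nonlinear autoregression with a single regime can also produce long episodes of different behaviour. Before interpreting estimated regimes, one would therefore like to know whether the data can tell switching apart from nonlinearity.

We study this question for the Markov switching nonlinear autoregressive (MS-NAR) process

$$Y_k=r_{X_k}(Y_{k-1})+e_k,\qquad Y_k\in\mathbb R^d. \tag{1.1}$$

Here $\{X_k\}$ is an unobserved Markov chain on $\{1,\dots,m\}$ with transition matrix $A=[a_{ij}]$. The innovations $e_k$ are i.i.d. with density $\Phi$ and independent of the chain. The matrix $A$, the functions $r_1,\dots,r_m$ and the density $\Phi$ are all unknown.

Parametric likelihood theory for such models is given by Douc, Moulines and Rydén [6]. Nonparametric estimation of the $r_i$ was considered by Franke *et al.* [10] for independent regimes. Fermín, Ríos and Rodríguez [8, 9] treated Markov regimes, using a kernel estimator computed by a restoration-estimation algorithm. These works take the presence of distinct regimes as given.

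Tests for the presence of regimes have been developed in parametric models by Hansen [14], Garcia [11], Gassiat and Keribin [12], Cho and White [3], Olteanu and Rynkiewicz [20], and Qu and Zhuo [22]. Carrasco, Hu and Ploberger [2] obtained an optimal test against parametric alternatives of size $n^{-1/4}$. For nonparametric hidden Markov models without autoregression, Lehéricy [18] estimates the number of states, and Abraham, Gassiat and Naulet [1] give minimax rates for two-state models close to independence. To our knowledge, no separation rate was known for (1.1) with nonparametric regression functions.

In this work we determine that rate. The null hypothesis is $r_1=\dots=r_m$. The alternative is that the functions differ by at least a given amount in $L^2$ of the stationary law. Assume that:

- the $r_i$ are bounded and $\beta$-Hölder, with $\beta\ge d$;
- $\Phi$ is smooth and sub-Gaussian;
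- $A$ is uniformly positive and uniformly invertible.

Then the smallest difference that can be detected uniformly is of order

$$\rho_n=n^{-\beta/(4\beta+d_m)},\qquad d_m=\begin{cases}\dfrac{d(d+2)}{2d+2},& m=2,\\[2mm] d,& m\ge3.\end{cases}\tag{1.2}$$

The upper and lower bounds match without logarithmic factors. For $m\ge3$, $\rho_n$ is the square root of the classical rate $n^{-2\beta/(4\beta+d)}$ for detecting a smooth signal [15]. For $m=2$ the rate is faster by a power of $n$.

The following informal computation explains (1.2). A difference of size $\rho$ between regimes leaves two traces of size $\rho^2$.

The first trace is serial dependence of the residuals. It is described by a kernel of low rank, which is visible at resolution $b$ when $n\rho^4\gg b^{-d}$. Smoothness allows the regimes to exchange places over distances as short as $w=\rho^{1/\beta}$. Taking $b=w$ gives the rate for $m\ge3$.

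The second trace is an excess of conditional variance. Since $\Phi$ is unknown, this is visible only if it varies with the previous observation. Three curves can rotate around their mean without changing the variance. Two curves cannot, and each exchange creates a dip of width at least $w$. If exchanges are a distance $b$ apart, the dips fill a proportion $w/b$ of the space, and they are visible when $n\rho^4w/b\gg w^{-d/2}$. The least favourable $b$ balances the two conditions and gives $b^{-d}=w^{-d_2}$.

Several ingredients come from earlier work. The second-order term of the likelihood ratio is the one used in [2]. Tests of heteroscedasticity are studied in [5, 17]. The lower bound uses Ingster's second moment method [15], and its low-rank part follows the calculation for spiked random matrices [21]. Bounding the area of an interface by the energy of a transition layer is an idea from the theory of phase transitions [19].

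The paper is organized as follows. Section 2 gives the assumptions and the properties of the model and of a kernel estimator. Section 3 describes the test and proves the main theorem. Section 4 contains examples, one of which shows that boundedness cannot be replaced by sublinear growth. The lemmas are proved in Appendix A.

## 2. Preliminary

### 2.1. Assumptions

Fix $d\ge1$, $m\ge2$, $\beta\ge d$ and a constant $L$. Let $\Theta$ be the set of parameters $\theta=(A,r,\Phi)$ satisfying the following conditions.

**E1** $a_{ij}\ge1/L$ for all $i,j$, and $|\det A|\ge1/L$.

**R1** Each coordinate of each $r_i$ has $C^\beta(\mathbb R^d)$ norm at most $L$. That is, its derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$, and those of highest order are Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $L$.

**R2** $\Phi$ has mean zero, $\Phi(x)\le Le^{-|x|^2/L}$, and $|\partial^j\Phi(x)|\le L(1+|x|)^L\Phi(x)$ for $1\le|j|\le\lceil\beta\rceil$.

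We take $L$ large enough that E1 can be satisfied and that R2 holds for centred Gaussian densities with covariance close to the identity.

The letters $c,C$ denote positive constants depending only on $(d,m,\beta,L)$, unless stated otherwise. The symbols $O_P$ and $o_P$ are uniform in $\theta$. A tilde, as in $\tilde O_P$, allows a fixed power of $\log n$. We write $\mathcal I=[0,1]^d$ and $\mathcal I_R=[-R,R]^d$.

By the Cayley–Hamilton theorem and E1, $A^{-2}$ is a polynomial in $A$ of degree less than $m$ with bounded coefficients. Hence

$$I=\sum_{l=2}^{m+1}\lambda_lA^l,\qquad|\lambda_l|\le C.\tag{2.1}$$

### 2.2. Stability and mixing

Condition R2 makes $\log\Phi$ locally Lipschitz and gives a fixed ball probability at least $1/2$. So $\Phi$ is bounded below on compact sets, uniformly on $\Theta$. As the $r_i$ are bounded, the chain $(X_k,Y_k)$ satisfies Doeblin's condition. It has a unique invariant law, and its uniform mixing coefficients are at most $Ce^{-ck}$; see [7]. We observe $Y_{0:n}$ in the stationary regime.

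We use two standard consequences. First, stretches of the series separated by gaps of length $k$ can be replaced by independent copies, at a cost $Ce^{-ck}$ per stretch in total variation. Second, if $F_k=F(Y_{k:k+l})$ with $l$ fixed, then

$$\operatorname{var}\Big(\frac1N\sum_{k=1}^NF_k\Big)\le\frac{C_l}{N}\,\mathbb EF_0^2.\tag{2.2}$$

### 2.3. Probability density and separation

Let $\mu$ be the invariant law of $A$, and let $f_i(y)\,dy=\mathbb P(Y_0\in dy,X_1=i)$. Put $\nu=\sum_if_i$ and $p_i=f_i/\nu$. We regard $\mu$, $f$ and $p$ as row vectors. Set

$$g=\sum_i\mu_ir_i,\qquad\delta_i=r_i-g,\qquad|\delta|^2=\sum_i\mu_i|\delta_i|^2,\qquad\rho^2=\rho(\theta)^2=\int|\delta|^2\nu.$$

The null hypothesis is $\Theta_0=\{\theta:\rho=0\}$, that is, $r_1=\dots=r_m$. The minimax risk at separation $\varrho$ is

$$\mathcal R_n(\varrho)=\inf_{T}\Big\{\sup_{\theta\in\Theta_0}\mathbb P_\theta(T=1)+\sup_{\theta\in\Theta,\ \rho(\theta)\ge\varrho}\mathbb P_\theta(T=0)\Big\},$$

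where the infimum is over all tests based on $Y_{0:n}$.

Given $Y_0=y$, the vector $Y_1$ has mean $\bar r(y)=\sum_ip_i(y)r_i(y)$ and covariance $\Sigma+v(y)$. Here $\Sigma=\operatorname{cov}(e_1)$ and

$$v=\sum_ip_i(r_i-\bar r)(r_i-\bar r)^\top.$$

Put $\bar v=\int v\,\nu$. Matrices carry the Frobenius norm. Since $p_i,\mu_i\ge1/L$,

$$|v|\asymp\operatorname{tr}v\asymp|\delta|^2,\qquad|\bar v|\asymp\operatorname{tr}\bar v\asymp\rho^2.\tag{2.3}$$

**Lemma 2.1.** *Under E1, R1 and R2:*

*i) $\nu(y)\le Ce^{-|y|^2/C}$, $\nu\ge c_R$ on $\mathcal I_R$, and $|\partial^jf_i(y)|\le C(1+|y|)^L\nu(y)$ for $|j|\le\lceil\beta\rceil$.*

*ii) $\sup_{\mathcal I}|p-\mu|\le C\rho$ and $\sup_{\mathcal I_R}|\delta|\le C_R\,\rho^{2/(d+2)}$.*

### 2.4. Kernel estimator

Let $K$ be a compactly supported Lipschitz kernel with integral one, whose moments of orders $1,\dots,\lceil\beta\rceil$ vanish. Let $h=n^{-1/(2d)}$. From a stretch of $N\asymp n$ observations we compute the Nadaraya–Watson estimator that ignores the regimes,

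$$\hat r(y)=\frac{\sum_kY_{k+1}K((y-Y_k)/h)}{\sum_kK((y-Y_k)/h)}.\tag{2.4}$$

Each coordinate is clipped to $[-L-1,L+1]$, and $\hat r=0$ where the denominator vanishes.

**Lemma 2.2.** *Under E1, R1 and R2:*

*i) $\sup_{\mathcal I_R}|\hat r-\bar r|^2+\int|\hat r-\bar r|^2\nu=\tilde O_P(n^{-1/2})$ for each fixed $R$.*

*ii) On $\mathcal I$ we have $\hat r-\bar r=\zeta+\zeta'$, where $\sup_{\mathcal I}|\zeta'|=\tilde O_P(n^{-1/2})$ and $\mathbb E|\int u\zeta|^2\le C\|u\|_2^2/n$ for every $u\in L^2(\mathcal I)$.*

## 3. Main results

**Theorem 3.1.** *Let $\beta\ge d$, let $\Theta$ be defined by E1, R1 and R2, and let $\rho_n$ be given by (1.2). For every $\alpha\in(0,1)$ there are constants $0<c_\alpha<C_\alpha<\infty$ such that*

*i) $\limsup_n\mathcal R_n(C_\alpha\rho_n)\le\alpha$;*

*ii) $\liminf_n\mathcal R_n(c_\alpha\rho_n)\ge1-\alpha$.*

*Part ii) remains true if $A$ is any known matrix satisfying E1, the null hypothesis is reduced to standard Gaussian white noise, and the innovations under the alternative are Gaussian with unknown covariance.*

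### 3.1. The test

Choose powers of two $w\le b$ such that

$$w^\beta\asymp\rho_n,\qquad M:=b^{-d}\asymp n\rho_n^4,$$

with $b=w$ if $m\ge3$. Put $\tau_n^2=w^{-d/2}/n$. When $m=2$ we have $b^{d+1}\asymp w^{1+d/2}$. For every $m$ it follows that

$$\tau_n^2\le C\rho_n^4\,w/b,\qquad M\le Cn^{1/5}.\tag{3.1}$$

The test uses two constants, $t\ge1$ and an integer $R\ge2$, which are fixed in Lemma 3.3. Let $\mathcal S_w\subset L^2(\mathcal I_R)$ and $\mathcal S_b\subset L^2(\mathcal I)$ be the spaces of piecewise polynomials of degree at most $2\lceil\beta\rceil$ on the dyadic cubes of side $w$ and $b$, respectively. Their elements are extended by zero. The orthogonal projections are denoted by $\Pi_w$ and $\Pi_b$.

Take five stretches of $N=\lfloor n/10\rfloor$ observations, separated by gaps of length $N$. By Section 2.2 we may treat them as independent. Write $\operatorname{av}_j$ for an average over the windows contained in stretch $j$.

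**Step 0 (residuals).** Compute $\hat r$ from the first stretch. Put $\hat e_{k+1}=Y_{k+1}-\hat r(Y_k)$ and $\hat\Sigma=\operatorname{av}_2\hat e_{k+1}\hat e_{k+1}^\top$.

**Step V (variance).** With $\phi$ running over an orthonormal basis of $\mathcal S_w$, let

$$\hat U_j=\sum_\phi\phi\,\operatorname{av}_j\big[\phi(Y_k)(\hat e_{k+1}\hat e_{k+1}^\top-\hat\Sigma)\big],\quad j=3,4,\qquad T_1=\langle\hat U_3,\hat U_4\rangle_{L^2}.$$

**Step D (dependence).** For a coordinate $\kappa\le d$ and a lag $2\le l\le m+1$, put

$$\chi_\kappa(y)=e^{ty^\kappa}\min\{1,(R-|y|_\infty)_+\},\qquad W_k=\chi_\kappa(Y_{k+1})\prod_{j=2}^{l-1}\mathbf 1_{\mathcal I}(Y_{k+j}),$$

$$\hat B_{l,\kappa}(\phi,\phi')=\operatorname{av}_5\big[\phi(Y_k)\,W_k\,\phi'(Y_{k+l})\,\hat e^{\,\kappa}_{k+l+1}\big],\qquad\phi,\phi'\in\mathcal S_b.$$

Let $T_2$ be the largest of the operator norms of these bilinear forms.

**Step G (gross departures).** Compute the test $T_3\in\{0,1\}$ of Lemma 3.4. It is based on a fixed number of empirical moments.

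We reject the null hypothesis if $T_1>c_1\tau_n^2$, or $T_2>c_2\rho_n^2$, or $T_3=1$.

Step D asks whether a large shock, which carries information about the regime, changes the regression function a few steps later.

### 3.2. Upper bound

Let $H=\|\Pi_w[\nu(v-\bar v)]\|_2$. Let $S$ be the largest operator norm on $\mathcal S_b$ of the forms

$$B_{l,\kappa}(\phi,\phi')=\mathbb E\big[\phi(Y_0)\,W_0\,\phi'(Y_l)\,(Y^\kappa_{l+1}-\bar r^{\,\kappa}(Y_l))\big].$$

The first lemma controls the stochastic errors.

**Lemma 3.1.** *For fixed $t$ and $R$:*

*i) $|T_1-H^2|=O_P(\tau_nH+\tau_n^2)$ on $\Theta$.*

*ii) $T_2\ge S-o_P(\rho_n^2)$ on $\Theta$, and $T_2=O_P(\rho_n^2)$ on $\Theta_0$.*

The next two lemmas are deterministic. The first says that an alternative invisible to Step V can be resolved at scale $b$. This is where two regimes differ from three. The second says that such an alternative is visible to Step D.

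**Lemma 3.2.** *Given $R$, $C_1$ and $\epsilon>0$, there are $\Lambda_0$ and $\rho_0>0$ with the following property. If $n$ is large, $\Lambda_0\rho_n\le\rho\le\rho_0$ and $H\le C_1\tau_n$, then*

$$\|v-\bar v\|_{L^2(\mathcal I_R)}\le\epsilon\rho^2,\qquad\max_i\|\delta_i-\Pi_b\delta_i\|_{L^2(\mathcal I)}\le\epsilon\rho.\tag{3.2}$$

**Lemma 3.3.** *There are $t$, $R$ and positive $\epsilon,\rho_1,c_*$, depending only on $(d,m,\beta,L)$, such that for large $n$, (3.2) and $\rho\le\rho_1$ imply $S\ge c_*\rho^2$.*

**Lemma 3.4.** *For every $\rho_0>0$ there is a test $T_3$ whose error probabilities tend to zero, uniformly on $\Theta_0$ and on $\{\rho\ge\rho_0\}$.*

*Proof of Theorem 3.1 i).* Take $t,R,\epsilon,\rho_1,c_*$ from Lemma 3.3. Under the null hypothesis $H=0$. By Lemma 3.1 we can choose $c_1,c_2$ so that Steps V and D each have asymptotic level at most $\alpha/4$. We can then choose $C_1$ so that Step V has asymptotic power at least $1-\alpha/2$ whenever $H>C_1\tau_n$.

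Take $\Lambda_0$ and $\rho_0$ from Lemma 3.2. We may assume that $\rho_0\le\rho_1$ and $c_*\Lambda_0^2\ge2c_2$. Take $T_3$ from Lemma 3.4. The combined test has asymptotic level at most $\alpha/2$.

Now let $\rho\ge\Lambda_0\rho_n$. If $\rho\ge\rho_0$, Step G rejects with probability tending to one. If $H>C_1\tau_n$, Step V rejects with asymptotic probability at least $1-\alpha/2$. In the remaining case Lemmas 3.2 and 3.3 give $S\ge2c_2\rho_n^2$, so Step D rejects with probability tending to one. All these bounds are uniform in $\theta$, and the result holds with $C_\alpha=\Lambda_0$. ∎

### 3.3. Lower bound

Fix $A$ satisfying E1, and let $q=\min(m-1,2)$. Choose $\xi_1,\dots,\xi_m\in\mathbb R^q$ with $\sum\mu_i\xi_i=0$ and $\sum\mu_i\xi_i\xi_i^\top=I_q$. For a bounded function $s:\mathbb R^d\to\mathbb R^q$ and a small $\gamma$, consider the model

$$r_i(y)=\big(\gamma\,\xi_i^\top s(y),0,\dots,0\big),\qquad e_k\sim\mathcal N\big(0,\operatorname{diag}(1-\gamma^2,1,\dots,1)\big).\tag{3.3}$$

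Start it from $(X_0,Y_0)\sim\mu\otimes\mathcal N(0,I_d)$. For $\gamma=0$ the observations are standard Gaussian white noise, with law $\mathbb P_0$. Let $\mathcal L_{\gamma,s}$ be the likelihood ratio of $Y_{0:n}$ with respect to $\mathbb P_0$, and let $\varphi$ be the standard Gaussian density on $\mathbb R^d$.

**Lemma 3.5.** *Let $s,s'$ be bounded by a fixed constant. Uniformly in $s,s'$, for small $\gamma>0$,*

$$\mathbb E_0[\mathcal L_{\gamma,s}\mathcal L_{\gamma,s'}]\le(1+C\gamma)\exp\{n\gamma^4\mathcal Q(s,s')+Cn\gamma^5\}+Ce^{-cn},$$

*where*

$$\mathcal Q(s,s')=\frac12\int(|s|^2-1)(|s'|^2-1)\varphi+C\Big(\Big|\int s\varphi\Big|^2+\Big|\int s'\varphi\Big|^2+\sum_{j=0}^2\Big|\int(y^1)^js\,s'^\top\varphi\Big|^2\Big).$$

**Lemma 3.6.** *For small $w>0$, put $b=w^{d_m/d}$. There is a random smooth function $s:\mathbb R^d\to\mathbb R^q$ with the following properties.*

*i) $|s|\le C$ and $\|s\|_{C^\beta}\le Cw^{-\beta}$. In each cube of the grid of side $b$, $|s|=1$ outside a proportion that tends to zero uniformly as $w\to0$.*

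*ii) If $s'$ is an independent copy of $s$, then $\mathbb E\exp\{xb^{-d}\mathcal Q(s,s')\}\le e^{Cx}$ for $0\le x\le c$.*

*Proof of Theorem 3.1 ii).* Let $\gamma=a\rho_n$ with $0<a<1$ small. Apply Lemma 3.6 with $w=C_0\gamma^{1/\beta}$, where $C_0$ is large enough for (3.3) to satisfy R1. By Lemmas 2.1 i) and 3.6 i), every resulting model satisfies, for large $n$,

$$\rho^2=\gamma^2\int|s|^2\nu\ge\gamma^2/2.$$

The last $n+1$ values of a trajectory of length $2n$ are within $Ce^{-cn}$ of a stationary sample in total variation. It is therefore enough to consider $Y_{0:2n}$, started as in (3.3).

By (1.2), $n\gamma^4b^d\le Ca^4$. Since $\beta\ge d_m$, we also have $n\gamma^5\le a^5$. Let $\bar{\mathcal L}$ be the average of $\mathcal L_{\gamma,s}$ over $s$. Lemmas 3.5 and 3.6 give

$$\limsup_n\mathbb E_0\bar{\mathcal L}^2\le e^{Ca^4}.$$

The sum of the two error probabilities of any test is at least $1-\frac12(\mathbb E_0\bar{\mathcal L}^2-1)^{1/2}$. For small $a$ this is at least $1-\alpha$ in the limit, and we take $c_\alpha=a/\sqrt2$. ∎

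The theorem also limits what any estimation algorithm can achieve.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1 there is $c>0$ such that, for all estimators $\hat r_1,\dots,\hat r_m$,*

$$\liminf_n\sup_{\theta\in\Theta}\mathbb P_\theta\Big(\min_{\pi}\max_i\|\hat r_{\pi(i)}-r_i\|_{L^2(\mathcal I)}\ge c\rho_n\Big)\ge\frac13,$$

*where $\pi$ runs over the permutations of the labels.*

*Proof.* Take $\alpha=1/3$ in the preceding proof. The null model has $r=0$, and the alternatives have $\max_i\|r_i\|_{L^2(\mathcal I)}\ge\gamma/2$. Apply the lower bound to the test that rejects when $\max_i\|\hat r_i\|_{L^2(\mathcal I)}\ge\gamma/4$. ∎

Since $\rho_n\gg n^{-1/4}$, the usual regression rate $n^{-\beta/(2\beta+d)}$ cannot hold uniformly over $\Theta$ when the regimes are hidden.

## 4. Examples

The table gives the exponent of $1/n$ in $\rho_n$. The second row corresponds to the smoothness assumed in [8].

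| | $m=2$ | $m\ge3$ |
|---|---|---|
| $d=1,\ \beta=1$ | $4/19$ | $1/5$ |
| $d=1,\ \beta=2$ | $8/35$ | $2/9$ |
| $d=2,\ \beta=2$ | $3/14$ | $1/5$ |

As $\beta\to\infty$, both exponents tend to the parametric value $1/4$ of [2].

Some condition on the memory of the chain is necessary. If the $X_k$ are independent and $r_i=g+c_i$, then (1.1) is exactly a one-regime autoregression with innovations $c_{X_k}+e_k$.

Boundedness of the regression functions cannot be replaced by the sublinear growth condition of [8, 23]. The reason is that switching can imitate a change in a linear coefficient.

**Proposition 4.1.** *Let $d=1$, $0<\lambda<1$, $Y_0=0$ and $e_k\sim\mathcal N(0,1)$. Let $\xi_k=\pm1$ be a stationary symmetric Markov chain with correlation $\lambda$. For small $\gamma>0$, the Kullback–Leibler divergence of the law of $Y_{1:n}$ in the first of the models*

$$Y_k=\lambda Y_{k-1}+\gamma\xi_k+e_k,\qquad Y_k=\lambda(1+\gamma^2)Y_{k-1}+\sqrt{1+\gamma^2}\,e_k$$

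*from its law in the second is at most $C_\lambda n\gamma^8$.*

In this example a separation $o(n^{-1/8})$ is undetectable, whereas $\rho_n\le n^{-1/5}$. Degeneracies of this order are familiar in parametric tests for switching [3, 22].

The test of Section 3.1 depends on $\beta$, $m$ and $L$, and its constants are not optimized. We do not treat adaptation to these quantities, the range $\beta<d$, or autoregressions of higher order.

## Appendix A. Proof of technical results

Throughout, $D(y,y')=\operatorname{diag}(\Phi(y'-r_i(y)))_{i\le m}$, and $\mathbf 1$ is the column vector of ones.

### Proof of Lemma 2.1

Stationarity gives

$$f(y')=\int f(y)D(y,y')\,dy\;A.\tag{A.1}$$

Part i) follows from this formula, R2 and the boundedness of the $r_i$.

For ii), let $fG(y')=\int f(y)\Phi(y'-g(y))\,dy$ and

$$\eta_i(y')=\int f_i(y)\big[\Phi(y'-r_i(y))-\Phi(y'-g(y))\big]dy.$$

Since $\nabla\Phi$ is bounded and integrable, $\|\eta\|_1+\|\eta\|_\infty\le C\int|\delta|\nu\le C\rho$. By (A.1), the function $\tilde f=f-\nu\mu$ satisfies

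$$\tilde f=(\tilde fG)A+\eta(A-\mathbf 1\mu).$$

The entries of $\tilde f$ sum to zero, and on such vectors $A$ contracts the $\ell^1$ norm by a factor $1-1/L$. Hence $\|\tilde f\|_1\le C\rho$. The same equation then gives $\|\tilde f\|_\infty\le C\rho$. Dividing by $\nu$ proves the first bound.

Finally, $|\delta|$ is bounded and Lipschitz. If $|\delta(y)|=x$ with $y\in\mathcal I_R$, then $|\delta|\ge x/2$ on a ball of radius $cx$. Thus $\rho^2\ge c_Rx^{d+2}$. ∎

### Proof of Lemma 2.2

Divide the numerator and the denominator of (2.4) by $h^d$ times the number of terms, and call the results $\hat\omega$ and $\hat\nu$. They estimate $\nu\bar r=\sum f_ir_i$ and $\nu$.

Let $|y|\le\log n$. By Lemma 2.1 i), on a ball of radius $Ch$ around $y$ the density $\nu$ varies by a bounded factor. On that ball the $C^\beta$ norms of $\nu$ and $\nu\bar r$ are $\tilde O(\nu(y))$. Both biases are therefore $\tilde O(h^\beta\nu(y))=\tilde O(n^{-1/2}\nu(y))$.

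For the stochastic terms, truncate the responses at $\log n$, which has a negligible effect by R2. Split each sum into $\lceil\log^2n\rceil$ arithmetic progressions, and couple each progression with an i.i.d. sample. Apply Bernstein's inequality on a grid of polynomial size, and use the Lipschitz property of $K$ between grid points. Since $nh^d=n^{1/2}$, we obtain

$$|\hat\nu-\nu|+|\hat\omega-\nu\bar r|=\tilde O_P\big(n^{-1/4}\sqrt\nu+n^{-1/2}\big)\quad\text{uniformly on }|y|\le\log n.$$

Where $\nu$ exceeds $n^{-1/2}$ times a large power of $\log n$, it follows that $\hat\nu\ge\nu/2$ and $|\hat r-\bar r|^2\nu=\tilde O_P(n^{-1/2})$. At the other points the last bound holds by clipping. The region $|y|>\log n$ has negligible $\nu$-mass. This proves i).

On $\mathcal I$ the clipping is inactive with probability tending to one. Expanding the ratio gives ii), with

$$\zeta=\big[(\hat\omega-\mathbb E\hat\omega)-\bar r(\hat\nu-\mathbb E\hat\nu)\big]/\nu.$$

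The variance bound follows from (2.2) and Young's convolution inequality. ∎

### Proof of Lemma 3.1

Here constants may depend on $t$ and $R$.

i) By (2.2) and Lemma 2.2, $\hat\Sigma=\Sigma+\bar v+\tilde O_P(n^{-1/2})$. Condition on the first two stretches. Then $\hat U_3$ and $\hat U_4$ are independent, with common mean

$$U=\Pi_w\big[\nu\{\Sigma+v+(\hat r-\bar r)(\hat r-\bar r)^\top-\hat\Sigma\}\big].$$

Hence $\|U\|_2=H+\tilde O_P(n^{-1/2})=H+o_P(\tau_n)$.

By (2.2), when $\hat\Sigma$ is bounded their covariance operators have norm $O(1/n)$. They act on a space of dimension $O(w^{-d})$. So $T_1$ has conditional mean $\|U\|_2^2$ and conditional variance $O(\|U\|_2^2/n+\tau_n^4)$. This gives i).

ii) Fix $l$ and $\kappa$, and write $z=\hat r^\kappa-\bar r^\kappa$. Given the first stretch, the mean of $\hat B_{l,\kappa}(\phi,\phi')$ is

$$B_{l,\kappa}(\phi,\phi')-\iint\phi(y)k_0(y,y')\phi'(y')z(y')\,dy\,dy',\tag{A.2}$$

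where $k_0$ is a bounded deterministic kernel. Take deterministic unit vectors $\phi,\phi'$ that attain $S$. The integral in (A.2) is $\tilde O_P(n^{-1/2})$ by Lemma 2.2 ii). The conditional variance of $\hat B_{l,\kappa}(\phi,\phi')$ is $O(1/n)$, by (2.2) and because $(Y_0,Y_l)$ has a bounded density. Since $\rho_n^2\asymp\sqrt{M/n}$ and $M$ grows like a power of $n$, the first assertion follows.

Under the null hypothesis, $\hat e^{\,\kappa}_{k+l+1}=e^\kappa_{k+l+1}-z(Y_{k+l})$. We bound three contributions to the operator norm.

*The innovations.* For unit vectors $\phi,\phi'$, let $Z_k=\phi(Y_k)W_k\phi'(Y_{k+l})e^\kappa_{k+l+1}$. Along each residue class of $k$ modulo $l+2$, these are martingale differences. Since $\|\phi\|_\infty,\|\phi'\|_\infty\le C\sqrt M$ and the transition density is bounded,

$$\mathbb E(|Z_k|^j\mid Y_{k-1},Y_{k-2},\dots)\le C\,j!\,(CM)^{j-2},\qquad j\ge2.$$

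Under this moment condition, Bernstein's inequality for martingales [4] gives

$$\mathbb P(|\operatorname{av}_5Z_k|>x)\le C\exp\{-cnx^2/(1+Mx)\}.$$

Take $x=C'\sqrt{M/n}$, so that $Mx\to0$ by (3.1). The unit sphere of $\mathcal S_b$ has a $1/4$-net with at most $e^{CM}$ points. For large $C'$, a union bound over pairs of net points shows that the operator norm is $O_P(\sqrt{M/n})$.

*The fluctuation of the term containing $z$.* Its matrix has $O(M^2)$ entries, each of conditional variance at most $C\sup_{\mathcal I}z^2/n$. Its squared Hilbert–Schmidt norm is thus $\tilde O_P(M^2n^{-3/2})=o_P(M/n)$.

*The integral in (A.2).* Its squared operator norm is at most

$$\int_{\mathcal I}\sum_{\phi'}\Big(\int k_0(y,y')\phi'(y')z(y')\,dy'\Big)^2dy,$$

where the sum runs over an orthonormal basis of $\mathcal S_b$. By Lemma 2.2 ii), the part coming from $\zeta$ has expectation $O(M/n)$. By Bessel's inequality, the part coming from $\zeta'$ is $\tilde O_P(1/n)$. ∎

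### Proof of Lemma 3.2

Put $u=v-\bar v$ and $\Lambda=\rho/\rho_n$. For a closed dyadic cube $Q\subset\mathcal I_R$ of side $w$, let $\|\cdot\|_Q$ be the supremum norm on $Q$.

The matrix $v$ is quadratic in $(\delta_i)$, with coefficients that depend on $p$. The functions $p$ and $\nu$ are Lipschitz on $\mathcal I_R$. Freeze $p$ and $\nu$ at the centre of $Q$, and replace each $\delta_i$ by its Taylor polynomial. This approximates $\nu u$ on $Q$ by a polynomial of the allowed degree, with error at most

$$C_R\big[w(\|\delta\|_Q^2+\rho^2)+w^\beta(\|\delta\|_Q+w^\beta)\big]\le C_R(w+\Lambda^{-1})(\|u\|_Q+\rho^2).$$

We used $w^\beta\le C\rho/\Lambda$ and $\|\delta\|_Q^2\le C(\|u\|_Q+\rho^2)$, the latter from (2.3).

The projection on $Q$ is bounded in supremum norm, and norms on polynomials of fixed degree are equivalent. So for any $\eta>0$, once $\Lambda$ and $n$ are large,

$$\|u\|_Q\le\eta\rho^2+C_Rw^{-d/2}\|\Pi_w(\nu u)\|_{L^2(Q)}.$$

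Summing over $Q$ and using (3.1), we obtain

$$\sum_Qw^d\big(\|u\|_Q-\eta\rho^2\big)_+^2\le C_RH^2\le C'\Lambda^{-4}\rho^4\,\frac wb,\tag{A.3}$$

where $C'$ depends on $R$ and $C_1$. Taking $\eta$ small and then $\Lambda$ large proves the first inequality in (3.2).

If $m\ge3$, then $b=w$ and $\|\delta_i-\Pi_b\delta_i\|_\infty\le Cw^\beta\le C\rho/\Lambda$. This proves the second inequality.

Now let $m=2$ and $\Delta=r_1-r_2$. Then $\delta_1=\mu_2\Delta$, $\delta_2=-\mu_1\Delta$ and $v=p_1p_2\Delta\Delta^\top$. Call a cube $Q\subset\mathcal I$ *good* if $\|u\|_Q\le2\eta\rho^2$, and *bad* otherwise. Put $\eta'=C'\eta^{-2}\Lambda^{-4}$. By (A.3), the bad cubes have total volume at most $\eta'w/b$. Take $\Lambda$ large, so that $\eta'<1$ and there is a good cube.

Let $a$ be the value of $\Delta$ at some point of a good cube. For small $\eta$, (2.3) and Lemma 2.1 ii) give $|a|\asymp\rho$ and

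$$|\Delta\Delta^\top-aa^\top|\le C(\eta+\rho)\rho^2\quad\text{on all good cubes.}$$

For any vector $x$ we have $|xx^\top-aa^\top|\ge|x-a|\,|x+a|/\sqrt2$. So if $\eta$ and $\rho$ are small, at each point of a good cube there is a unique sign $\sigma$ with

$$|\Delta-\sigma a|\le C(\eta+\rho)\rho<|a|/2.$$

Because $\Delta$ is continuous, $\sigma$ is constant on each good cube and takes the same value on adjacent good cubes.

Set $\sigma=0$ on the bad cubes. Then $\sigma$ jumps only across faces of bad cubes, so its total variation in the interior of $\mathcal I$ is at most $2d\eta'/b$. Let $\bar\sigma$ be its average over each dyadic cube of side $b$. The $L^1$ Poincaré inequality on these cubes gives

$$\|\sigma-\bar\sigma\|_2^2\le2\|\sigma-\bar\sigma\|_1\le Cb\cdot\eta'/b=C\eta'.$$

Moreover $|\Delta|^2\le C(\rho^2+|u|)$. By the Cauchy–Schwarz inequality, the integral of $|\Delta|^2$ over the bad cubes is at most $C\rho^2\sqrt{\eta'}$. Altogether,

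$$\|\Delta-\bar\sigma a\|_{L^2(\mathcal I)}\le C(\eta+\rho+\eta'^{1/4})\rho.$$

The coordinates of $\bar\sigma a$ belong to $\mathcal S_b$. Choosing $\eta$ and $\rho_0$ small, and then $\Lambda_0$ large, completes the proof. ∎

### Proof of Lemma 3.3

In this proof, $c$, $C$ and the constants in $O(\cdot)$ do not depend on $t$ or $R$. We choose $t$ first, then $R$, and finally $\epsilon$ and $\rho_1$.

Let $r^\kappa$ and $\delta^\kappa$ be the column vectors of $\kappa$-th coordinates of the $r_i$ and the $\delta_i$. On $\mathcal I\times\mathcal I$ the form $B_{l,\kappa}$ has kernel

$$B(y,y')=\int\chi_\kappa(y_1)\,f(y)D(y,y_1)A\cdots D(y_{l-1},y')A\,\big(r^\kappa(y')-\bar r^{\,\kappa}(y')\mathbf 1\big)\,dy_{1:l-1},$$

where $y_2,\dots,y_{l-1}$ range over $\mathcal I$.

*The effect of the weight.* For $y_1\in\mathbb R^d$, $y'\in\mathcal I$ and $|x|_\infty\le L$, define

$$k(y_1,y')=\int_{\mathcal I^{l-2}}\Phi(y_2-g(y_1))\cdots\Phi(y'-g(y_{l-1}))\,dy_{2:l-1},$$

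$$F(x,y')=\int\chi_\kappa(y_1)k(y_1,y')\Phi(y_1-x)\,dy_1.$$

For $l=2$ this means $k(y_1,y')=\Phi(y'-g(y_1))$. Since $g$ is bounded and Lipschitz, $c\le k\le C$ and $k$ is Lipschitz. In particular $F\ge c$.

An integration by parts moves $\nabla_x$ onto $\chi_\kappa k$. Let $\mathbf e_\kappa$ be the $\kappa$-th basis vector. Then

$$|\nabla_xF-tF\,\mathbf e_\kappa|\le CF+C\int_{|y_1|_\infty\ge R-1}e^{ty_1^\kappa}\Phi(y_1-x)\,dy_1.$$

By R2, we can choose $R=R(t)$ so that the last integral is at most $F$. Hence

$$\nabla_x\log F=t\,\mathbf e_\kappa+O(1),\qquad\nabla_{y'}\log F=O(1).\tag{A.4}$$

By Lemma 2.1 ii), we can choose $\rho_1$ so that $t^2|\delta|\le1$ on $\mathcal I$. Then, for $y\in\mathcal I$,

$$F(r_i(y),y')=F(g(y),y')\big[1+t\delta_i^\kappa(y)+O(|\delta(y)|)\big].\tag{A.5}$$

*The intermediate steps.* For $j\ge2$ and $y_j\in\mathcal I$,

$$D(y_{j-1},y_j)=\Phi(y_j-g(y_{j-1}))\big[I+O(|\delta(y_{j-1})|)\big].$$

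We have $\int_{\mathcal I}|\delta|\le C\rho$. Also $|\delta|\le C(\rho+|v-\bar v|/\rho)$ by (2.3). So (3.2) gives

$$\int\chi_\kappa(y_1)\Phi(y_1-r_i(y))|\delta(y_1)|\,dy_1\le C\rho\,F(g(y),y'),$$

provided that $\epsilon$ is small in terms of $t$ and $R$. Replacing all these matrices $D$ by their scalar parts therefore changes $B(y,y')$ by $O(\rho F(g(y),y')|\delta(y')|)$. What remains is

$$\sum_if_i(y)F(r_i(y),y')\big[A^l(r^\kappa(y')-\bar r^{\,\kappa}(y')\mathbf 1)\big]_i.$$

By Lemma 2.1 ii), on $\mathcal I$ we have $f=\nu(\mu+O(\rho))$ and $r^\kappa-\bar r^{\,\kappa}\mathbf 1=\delta^\kappa+O(\rho|\delta|)$. Moreover $\mu A^l\delta^\kappa=0$. Together with (A.5), this gives

$$B(y,y')=\nu(y)F(g(y),y')\Big[t\,\Gamma_l(y,y')+O\big((|\delta(y)|+\rho)|\delta(y')|\big)\Big],\tag{A.6}$$

where $\Gamma_l(y,y')=\delta^\kappa(y)^\top\operatorname{diag}(\mu)A^l\delta^\kappa(y')$.

*The operator norm.* Let $J\subset\mathcal I$ be a dyadic cube with side of order $t^{-2}$ and volume $|J|$. By (A.4), on $J\times J$ we have $\nu(y)F(g(y),y')=\omega(1+O(1/t))$ for a constant $\omega\ge c$. So on $J\times J$ the prefactor in (A.6) may be replaced by $\omega$.

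If $\epsilon$ is small in terms of $|J|$, then (2.3) and (3.2) give $\int_J|\delta|^2\asymp\rho^2|J|$. The remainder in (A.6) then has Hilbert–Schmidt norm at most $C\omega\rho^2|J|$ on $L^2(J)$.

On $L^2(J)$, the kernel $\Gamma_0$ is positive semidefinite and has rank at most $m$. For some $\kappa$ its trace is at least $d^{-1}\int_J|\delta|^2$, so its operator norm is at least $c\rho^2|J|$. By (2.1), the same bound holds, with another $c$, for some $\Gamma_l$ with $2\le l\le m+1$.

For large $n$, $J$ is a union of cubes of side $b$. By (3.2), projecting $\Gamma_l$ on $\mathcal S_b$ in both variables changes its norm by at most $C\epsilon\rho^2$. Therefore

$$S\ge\omega\rho^2\big[t(c|J|-C\epsilon)-C|J|\big].$$

Choose $t$ so that $ct\ge4C$, and then take $\epsilon\le c|J|/(2C)$. ∎

### Proof of Lemma 3.4

By the Arzelà–Ascoli theorem, the closure $\bar\Theta$ of $\Theta$ under locally uniform convergence is compact. Along a convergent sequence, the stationary densities $f$ are equicontinuous and have a common Gaussian envelope. Any limit solves (A.1), whose normalized solution is unique. Hence $\rho$ and the finite-dimensional laws of $Y$ are continuous on $\bar\Theta$.

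Suppose that $\theta\in\bar\Theta$ gives $Y$ the same law as a one-regime model $(r^0,\Phi^0)$ in $\bar\Theta$. Compare the conditional Laplace transforms of $Y_1-r^0(Y_0)$ given $Y_0=y$. We find that

$$\sum_ip_i(y)\,e^{z^\top(r_i(y)-r^0(y))}$$

does not depend on $y$, for any $z$. As every $p_i$ is positive, each continuous function $r_i-r^0$ takes finitely many values. It is therefore a constant $c_i$.

It follows that the variables $c_{X_k}+e_k=Y_k-r^0(Y_{k-1})$ are independent. Hence $\operatorname{cov}(c^\kappa_{X_0},c^\kappa_{X_l})=0$ for all $l\ge1$ and all $\kappa$. By (2.1), $\operatorname{var}(c^\kappa_{X_0})=0$, so $\rho(\theta)=0$.

The compact sets $\{\rho=0\}$ and $\{\rho\ge\rho_0\}$ thus induce disjoint sets of laws. Any pair of such laws is separated by a bounded continuous function of a finite window. By compactness, there are finitely many such functions and an $\eta>0$ for which the two sets of mean vectors are at distance at least $\eta$. Let $T_3$ reject when the vector of empirical means is farther than $\eta/2$ from the null set. The conclusion follows from (2.2). ∎

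### Proof of Lemma 3.5

Let $Z_k=Y_k^1$. The ratio of the $\mathcal N(\gamma x,1-\gamma^2)$ density to the $\mathcal N(0,1)$ density is Mehler's kernel

$$\mathsf M_\gamma(x,z)=\sum_{j\ge0}\frac{\gamma^j}{j!}\mathrm{He}_j(x)\mathrm{He}_j(z)=1+\gamma xz+\frac{\gamma^2}2(x^2-1)(z^2-1)+\cdots,$$

where the $\mathrm{He}_j$ are the Hermite polynomials. So $\mathcal L_{\gamma,s}$ is the average of $\prod_k\mathsf M_\gamma(\xi_{X_k}^\top s(Y_{k-1}),Z_k)$ over the chain $X$.

*The exponential rate.* Put $\mathcal Z_n(\gamma,\gamma')=\mathbb E_0[\mathcal L_{\gamma,s}\mathcal L_{\gamma',s'}]$. It is the integral of $\mathcal K^n1$ against $\mu\otimes\mu\otimes\varphi$, where $\mathcal K$ acts on bounded functions by

$$\mathcal Ku(i,i',y)=\sum_{j,j'}a_{ij}a_{i'j'}\int\mathsf M_\gamma(\xi_j^\top s(y),z^1)\,\mathsf M_{\gamma'}(\xi_{j'}^\top s'(y),z^1)\,u(j,j',z)\,\varphi(z)\,dz.$$

This operator is holomorphic and bounded on a complex neighbourhood of $(\gamma,\gamma')=(0,0)$, uniformly in $s,s'$. At the origin it does not depend on $s,s'$. There it has the simple eigenvalue 1, and the rest of its spectrum lies in a smaller disc.

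By analytic perturbation of an isolated simple eigenvalue [16, Chapter VII], on a smaller fixed neighbourhood

$$\mathcal Z_n=\mathsf c\,e^{n\mathsf t}+O(e^{-cn}).$$

Here $\mathsf c$ and $\mathsf t$ are holomorphic and uniformly bounded, with $\mathsf c(0,0)=1$ and $\mathsf t(0,0)=0$. After shrinking the neighbourhood again, $n^{-1}\log\mathcal Z_n\to\mathsf t$ uniformly. So the Taylor coefficients converge as well.

*The leading coefficient.* Since $\sum\mu_i\xi_i=0$, we have $\mathcal L_{\gamma,s}=1+\gamma^2\mathcal W_n(s)+O(\gamma^3)$, where

$$\mathcal W_n(s)=\sum_{k=1}^n\Big\{\tfrac12(|s(Y_{k-1})|^2-1)(Z_k^2-1)+Z_k\sum_{l=1}^{k-1}Z_{k-l}\,s(Y_{k-l-1})^\top\Xi_l\,s(Y_{k-1})\Big\}.$$

The matrices $\Xi_l=\mathbb E\,\xi_{X_0}\xi_{X_l}^\top$ satisfy $|\Xi_l|\le Ce^{-cl}$.

Now $\mathcal Z_n-1=\mathbb E_0[(\mathcal L_{\gamma,s}-1)(\mathcal L_{\gamma',s'}-1)]$ is divisible by $\gamma^2\gamma'^2$. It follows that

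$$\mathsf t(\gamma,\gamma)=\gamma^4\mathcal Q_0+O(\gamma^5),\qquad\mathcal Q_0=\lim_nn^{-1}\mathbb E_0[\mathcal W_n(s)\mathcal W_n(s')].$$

The summands of $\mathcal W_n$ are martingale differences, and $Z_k$ is orthogonal to $Z_k^2-1$. Hence

$$\mathcal Q_0=\frac12\int(|s|^2-1)(|s'|^2-1)\varphi+\sum_{l,l'\ge1}\mathbb E_0\Big[Z_{1-l}Z_{1-l'}\big(s(Y_{-l})^\top\Xi_ls(Y_0)\big)\big(s'(Y_{-l'})^\top\Xi_{l'}s'(Y_0)\big)\Big].$$

Expand each term in coordinates, and factor it over the independent variables $Y_k$.

- The variable $Y_0$ contributes an entry of $\int(y^1)^jss'^\top\varphi$, with $j\le2$.
- The variable $Y_{-\max(l,l')}$ contributes an entry of $\int ss'^\top\varphi$ if $l=l'$, and an entry of $\int s\varphi$ or $\int s'\varphi$ otherwise.
- The remaining factors are bounded.

Summing the geometric series gives $\mathcal Q_0\le\mathcal Q(s,s')$. ∎

### Proof of Lemma 3.6

Let $Q_j=b(j+[0,1)^d)$ for $j\in\mathbb Z^d$. Let $\iota_j$ be independent Bernoulli variables with parameter $1/2$.

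*Construction for $m\ge3$.* Here $b=w$. Take a smooth compactly supported function $\Psi$ that equals one on $[0,1]^d$, and put

$$s=(\cos\vartheta,\sin\vartheta),\qquad\vartheta(y)=\pi\sum_j\iota_j\Psi(y/b-j).$$

Then $|s|=1$ everywhere, and i) holds.

*Construction for $m=2$.* Put $\varepsilon=w/b$. Then $\varepsilon\to0$, and by the definition of $d_2$,

$$b^{-d}\varepsilon^{d+2}=1.\tag{A.7}$$

We need a smooth function $\varsigma$, equal to $-1$ near $-\infty$ and to $1$ near $+\infty$, such that $\psi=\varsigma^2-1$ has vanishing moments of orders $0,\dots,d-1$. Start from a smooth $\varsigma_0$ that passes from $-1$ to $1$ on $[-1,1]$ and is constant on each side. The moments of $\varsigma_0^2-1$ can be cancelled by a smooth function $\psi_1$ supported in $[T,2T]$ with $\|\psi_1\|_\infty=O(1/T)$. To obtain $\psi_1$, rescale smooth functions on $[1,2]$ that are dual to the monomials. For large $T$, take $\varsigma=\varsigma_0\sqrt{1+\psi_1}$.

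Let $(\zeta_j^0,\zeta_j)\in\mathbb R^{1+d}$ be i.i.d. and independent of $\iota$, with a smooth density supported in the unit ball. Define

$$G_j(x)=|x|^2-(d+\sqrt d+2)+\zeta_j^0+\zeta_j^\top x,\qquad s(y)=\prod_{j:\iota_j=1}\varsigma\big(G_j(y/b-j)/\varepsilon\big).$$

We have $G_j\le-1$ on $[0,1]^d$ and $G_j\ge1$ outside a fixed ball. For small $\varepsilon$, the $j$-th factor therefore equals $-1$ on $Q_j$ and equals $1$ outside a ball of radius $Cb$ around $Q_j$. Its modulus differs from one only in a spherical shell of thickness $O(w)$. At each point, boundedly many factors differ from one. This proves i).

*The squared terms of $\mathcal Q$.* In both constructions, changing $\iota_j$ reverses the sign of $s$ on $Q_j$. So $\mathbb Es(y)=0$ for every $y$. Also, the cubes split into a bounded number of classes, within each of which the restrictions of $(s,s')$ are independent.

Put $\omega_j=b^d\sup_{Q_j}(1+|y|^2)\varphi$. Then $\sum\omega_j\le C$ and $\max\omega_j\le Cb^d$. Let $V$ be an entry of one of the integrals that are squared in $\mathcal Q$. It is a sum over the cubes of centred variables bounded by $C\omega_j$. Hoeffding's lemma within classes and Hölder's inequality between classes give $\mathbb Ee^{\lambda V}\le e^{C\lambda^2b^d}$ for all real $\lambda$. Hence

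$$\mathbb E\exp(xb^{-d}V^2)\le e^{Cx}\qquad(0\le x\le c).\tag{A.8}$$

For $m\ge3$ the first term of $\mathcal Q$ vanishes, and ii) follows from (A.8) and Hölder's inequality.

*The first term of $\mathcal Q$ for $m=2$.* Let $\psi_j(y)=\psi(G_j(y/b-j)/\varepsilon)$, so that $s^2=\prod_j(1+\iota_j\psi_j)$. For bounded $x$, the variable $G_j(x)$ has a density with bounded derivatives of all orders. The vanishing moments of $\psi$ then give

$$\mathbb E\psi_j(y)=O(\varepsilon^{d+1}).$$

Let $y\ne y'$ lie in the same cube, and put $\ell=|y-y'|/b$. For bounded $x,x'$ with $|x-x'|=\ell$, consider the pair

$$\big(G_j(x),\ (G_j(x')-G_j(x))/\ell\big).$$

It is a translate of $(\zeta_j^0+\zeta_j^\top x,\ \zeta_j^\top\mathbf e)$, where $\mathbf e$ is a unit vector. So it has a joint density $\mathsf p$ whose derivatives are bounded uniformly in $x,x'$. Therefore

$$\mathbb E\psi_j(y)\psi_j(y')=\frac{\varepsilon^2}{\ell}\iint\psi(z)\psi(z')\,\mathsf p\big(\varepsilon z,\varepsilon(z'-z)/\ell\big)\,dz\,dz'.$$

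For $\ell\ge\varepsilon$, a Taylor expansion in $z'$ bounds this by $C\varepsilon(\varepsilon/\ell)^{d+1}$. For all $\ell$ it is at most $C\,\mathbb E|\psi_j(y)|\le C\varepsilon$. The factors of $s^2$ are independent, and only boundedly many of them matter. We conclude that

$$|\mathbb Es^2(y)-1|\le C\varepsilon^{d+1},$$

$$\big|\mathbb E(s^2(y)-1)(s^2(y')-1)\big|\le C\varepsilon^{d+1}+C\varepsilon\min\{1,(\varepsilon/\ell)^{d+1}\}.$$

Now let $V_j=\int_{Q_j}(s^2-1)(s'^2-1)\varphi$. Since $s$ and $s'$ are independent, the first two moments of $V_j$ are integrals of the squares of the two quantities just bounded. Hence

$$|V_j|\le C\omega_j,\qquad\mathbb EV_j\le C\omega_j\varepsilon^{d+2},\qquad\mathbb EV_j^2\le C\omega_j^2\varepsilon^{d+2}.$$

For small $x$ we have $xb^{-d}|V_j|\le1$. Use $e^z\le1+z+z^2$ for $|z|\le1$, and sum over one class of cubes. By (A.7),

$$\log\mathbb E\exp\Big(xb^{-d}\sum_jV_j\Big)\le C(x+x^2)\,b^{-d}\varepsilon^{d+2}\le Cx.$$

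Hölder's inequality over the classes and over the terms in (A.8) proves ii). ∎

### Proof of Proposition 4.1

Constants depend on $\lambda$. In the first model, let $m_k=\mathbb E(\xi_k\mid Y_{0:k-1})$ and $u_k=Y_k-\lambda Y_{k-1}=\gamma\xi_k+e_k$. Bayes' formula gives $m_1=0$ and

$$m_{k+1}=\lambda\,\frac{m_k+\tanh(\gamma u_k)}{1+m_k\tanh(\gamma u_k)}.$$

Thus $|m_{k+1}|\le\lambda(|m_k|+\gamma|u_k|)$, and every $L^j$ norm of $m_k$ is $O(\gamma)$, uniformly in $k$. Expanding the recursion,

$$m_{k+1}-\lambda\gamma Y_k=\lambda(m_k-\lambda\gamma Y_{k-1})+O_{L^2}(\gamma^3).$$

Hence $m_k=\lambda\gamma Y_{k-1}+O_{L^2}(\gamma^3)$. The conditional mean of $Y_k$ is therefore

$$\lambda Y_{k-1}+\gamma m_k=\lambda(1+\gamma^2)Y_{k-1}+O_{L^2}(\gamma^4).$$

Given the past, $\xi_k-m_k$ has Hermite moments $0$, $-m_k^2$ and $-2m_k(1-m_k^2)$, of orders one, two and three. Consider the Gaussian law with the same conditional mean as $Y_k$ and with variance $1+\gamma^2$. By Mehler's expansion, the chi-square divergence of the conditional law of $Y_k$ from this law is at most

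$$C(\gamma^4m_k^4+\gamma^6m_k^2+\gamma^8).$$

This also bounds the Kullback–Leibler divergence. Moving the Gaussian mean to $\lambda(1+\gamma^2)Y_{k-1}$ adds at most half the square of the displacement. Each step thus contributes $O(\gamma^8)$ in expectation, and the chain rule gives the result. ∎
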